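\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\oprocend}{\hfill$\square$}

\begin{document}

\title{\bf A Sharp Tradeoff Between Accuracy, Sensitivity, and Depth
  in Certified Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A standard way to guarantee that a neural classifier is robust is to
  bound its sensitivity by the product of the spectral norms of its
  layers. We determine, up to absolute constants, how much robustness
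  this guarantee forfeits at a given depth. For every classification
  problem in $\real^d$ with at most $N\le\infty$ distinct
  observations, networks of depth $L\ge3$ certify the optimal robust
  accuracy at a radius that is smaller by a factor of order
  $\max\{1,\sqrt{\min\{d,\log N\}/\log L}\}$. Conversely, there are
  problems on which any substantially smaller loss forces the certified
  accuracy down to chance, whatever the width and the activation
  functions. We also find the order of the certifiable radius for
  random data.
\end{abstract}

\section{Introduction}
Neural classifiers can be accurate on nominal data and still be misled
by small, deliberate perturbations \cite{szegedy}. Al Makdah, Katewa
and Pasqualetti \cite{makdah} proved, for scalar binary hypothesis
tests under mild conditions, that the most accurate classifier can be
made less sensitive by giving up some accuracy. They left open how such
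a tradeoff depends on the complexity of the classifier, and how it
extends to more than two classes.

In this paper we answer both questions for deep networks in arbitrary
dimension. In \cite{makdah}, sensitivity is a derivative with respect
to the parameters of the data. We use instead the quantity on which
robustness certificates are commonly based, the product of the spectral
norms of the weight matrices. We measure complexity by the depth $L$
and leave the width free. For $N$ observations in $\real^d$, we show
that the worst-case ratio between the radius that the data allows and
the radius that a network can certify is of order
\begin{align}\label{eq:law}
  \Lambda=\max\Big\{1,\sqrt{\frac{n}{\log L}}\Big\},
  \qquad n=\min\{d,\log N\}.
\end{align}
Thus, when $d\ge\log N$ and $1\ll\Lambda\ll\sqrt{\log N}$, the depth
needed to certify the margin of $N$ points within a factor $\Lambda$ is
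$N^{\Theta(1/\Lambda^2)}$ in the worst case. The exponent has the same
form as that of Euclidean locality-sensitive hashing \cite{andoni}.

\noindent\textbf{Related work:} Certification through spectral norms is
developed in \cite{szegedy,tsuzuku,anil}, refined by semidefinite
programming in \cite{fazlyab,araujo,wang}, and surveyed in \cite{brau}.
Anil, Lucas and Grosse \cite{anil} asked whether networks with spectral
norms at most one approximate every $1$-Lipschitz function. Goujon
\cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently
proved that they do, so nothing is lost at unlimited depth. Depth
requirements for functions such as the absolute value are studied in
\cite{depth}, and under $\ell_\infty$ constraints in \cite{zhang}. The
law of robustness \cite{bln,bs,shmalo} bounds sensitivity from below in
terms of the number of parameters, and becomes void as the width grows.
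Capacity bounds involving spectral norms require further norm
constraints \cite{bft}, which are unavoidable if a bound is to be free
of both width and dimension \cite{vss}. We know of no earlier matching
bounds that relate depth to the certified radius in high dimension.

Several ideas in the proofs are borrowed. Couplings are used to bound
robust accuracy in \cite{bhagoji}. Replacing a noisy distribution by
its low-degree part is a method from lower bounds for convex
relaxations \cite{barak,lrs,kothari,independence}. Our construction
uses random Fourier features \cite{rahimi}, a readout of nearly
orthogonal vectors in the spirit of \cite{vss}, and distributions of
limited independence that avoid a tail event \cite{bgp}.

\noindent\textbf{Contribution:} Our contribution has three parts.
First, we prove that on a random sample every network of moderate depth
and sensitivity is close to a polynomial of low degree, however wide it
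is. This limits its certified accuracy (Theorem~\ref{thm:limit}).
Second, we construct networks that meet this limit for every
distribution of the data, which proves \eqref{eq:law}
(Theorem~\ref{thm:main}). For random data we obtain matching bounds for
sample sizes up to exponential in the dimension
(Theorem~\ref{thm:random}). Third, we show that the law is unchanged by
skip connections, by the semidefinite certificate of \cite{fazlyab},
and by the number of classes, and that plain ReLU networks attain it
beyond a polylogarithmic depth.

\section{Problem setup and preliminary notions}\label{sec:setup}
An observation $x\in\real^d$ has label $s=1$ under the hypothesis
$\mc H_1$ and $s=-1$ under $\mc H_0$. A \emph{problem} is a joint
distribution of $(x,s)$. It has \emph{size} at most $N$ if $x$ takes at
most $N$ values, and $N=\infty$ places no restriction. We write
$|\cdot|$ for the Euclidean norm and $\|W\|$ for the spectral norm.
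Logarithms are natural, and $c,C$ denote positive absolute constants.

A \emph{network of depth $L$} is a map
\begin{align}\label{eq:net}
  f(x)=W_L\sigma_L\big(\cdots W_1\sigma_1(W_0x+b_0)+b_1\cdots\big)+b_L,
\end{align}
where $\sigma_l$ applies a $1$-Lipschitz scalar function to each
coordinate. These functions may differ between coordinates, and the
widths are finite but arbitrary. The MaxMin activation of \cite{anil}
is included: after a rotation it is the identity in one coordinate and
the absolute value in the other.

\begin{definition}{\bf\emph{(Sensitivity of a network)}}
  The sensitivity of \eqref{eq:net} is
  $\mc S(f)=\prod_{l=0}^L\|W_l\|$. \oprocend
\end{definition}

If $\mc S(f)\le1$, then rescaling the activations and biases lets us
assume that $\|W_l\|\le1$ for all $l$.

\begin{definition}{\bf\emph{(Robust and certified accuracy)}}
  The optimal robust accuracy $\mc A_*(r)$ is the supremum, over all
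  classifiers, of the probability that the whole open ball of radius
  $r$ around $x$ receives the label $s$. The optimal certified accuracy
  at depth $L$ is
  \begin{align*}
    \mc A_L(r)=\sup_f\ \mathbf P\big[s f(x)\ge r\big],
  \end{align*}
  where $f$ ranges over scalar networks of depth $L$ with
  $\mc S(f)\le1$. \oprocend
\end{definition}

Equivalently, $\mc A_L(r)$ is the best accuracy at unit margin and
sensitivity $1/r$. Clearly $\mc A_L(r)\le\mc A_*(r)$.

It is convenient to describe a network by the distances between its
outputs. Fix a finite set $X\subset\real^d$. For a map $F$ from $X$ to
a Hilbert space, let $D_F(x,y)=|F(x)-F(y)|^2$. In particular, a
square-integrable random function $u:X\to\real$ has
$D_u(x,y)=\E(u(x)-u(y))^2$. These \emph{distance kernels} form a convex
cone, and we write $D\preceq D'$ if $D'-D$ belongs to it. Let $\mc D_L$
be the set of kernels $D_f$ of vector-valued networks of depth $L$ with
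$\mc S(f)\le1$. Note that $|x-y|^2\in\mc D_0$.

We use Carath\'eodory's theorem in the following form: the mean of an
integrable random vector in $\real^m$ is a convex combination of at
most $m+1$ of its values.

\begin{lemma}{\bf\emph{(Operations on distance kernels)}}\label{lem:ops}
  \begin{itemize}
  \item[(i)] If $F:X\to\real^m$ and $D_F\preceq D\in\mc D_L$, then $F$
    is computed on $X$ by a network of depth $L$ and sensitivity at
    most one.
  \item[(ii)] The set $\mc D_L$ is convex and contained in
    $\mc D_{L+1}$.
  \item[(iii)] If $D_u\preceq D\in\mc D_L$ and $\sigma$ is a possibly
    random $1$-Lipschitz function, then
    $D-D_u+D_{\sigma(u)}\in\mc D_{L+1}$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (i) Write $D=D_f=D_{(F,H)}$. Two configurations with the same
  distances differ by an isometry between their affine hulls. Hence $F$
  is obtained from $f$ by an affine map whose linear part has norm at
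  most one, and this map can be absorbed in the last layer.

  (ii) Run $\sqrt\theta f$ and $\sqrt{1-\theta}f'$ in parallel, moving
  the two factors to the first layer by rescaling activations and
  biases. The stacked first matrix has norm at most one, and the others
  are block diagonal. Identity activations increase the depth.

  (iii) By Carath\'eodory's theorem we may assume that $(u,\sigma)$
  takes finitely many values $(u_i,\sigma^{(i)})$ with probabilities
  $p_i>0$. Write $D-D_u=D_H$. By (i), the map
  $(H,(\sqrt{p_i}u_i)_i)$ is computed at depth $L$. Apply the identity
  to $H$ and $v\mapsto\sqrt{p_i}\sigma^{(i)}(v/\sqrt{p_i})$ to the
  other coordinates.
\end{proof}

We say that $u$ has \emph{cost $\lambda$ at depth $l$} if
$D_u\in\lambda^2\mc D_l$. By Lemma~\ref{lem:ops}, $\sigma(u)$ then has
cost $\lambda$ at depth $l+1$. The mean $\E u$ has cost $\lambda$ at
depth $l$, because $D_u=D_{\E u}+D_{u-\E u}$. A mixture of functions of
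cost $\lambda$ has cost $\lambda$. Finally, costs add under sums,
because $D_{u+v}\preceq(1+\alpha)D_u+(1+1/\alpha)D_v$ for every
$\alpha>0$.

\section{A fundamental limitation that width cannot remove}
\label{sec:limit}
Let $x_1,\dots,x_N$ be independent and uniform in $\{-1,1\}^d$, and let
$s_1,\dots,s_N$ be independent uniform signs. The \emph{random problem}
is the uniform distribution on the pairs $(x_i,s_i)$. We assume that
$N_0\le N\le e^{d/36}$, where $N_0$ is a large absolute constant, and
we set
\begin{align}\label{eq:k}
  h=\log\frac{d}{\log N},\qquad k=\frac{\log N}{h}.
\end{align}

Let $q$ be the least integer with $\sum_{i\le q}\binom di>N^{1/20}$.
Let $\mc P$ be the space of multilinear polynomials of degree less than
$q$, and let $K=\dim\mc P$. Then
\begin{align}\label{eq:q}
  2^{q-1}\le K\le N^{1/20},\qquad q\ge k/200 .
\end{align}
For the last inequality, suppose that $\theta=q/k<1/200$. Then
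\begin{align*}
  \frac{q\log(ed/q)}{\log N}
  &=\frac\theta h\Big(1+h+\log h+\log\frac1\theta\Big)\\
  &\le\theta\Big(2+\log\frac1\theta\Big)<\frac1{20},
\end{align*}
which contradicts $\sum_{i\le q}\binom di\le(ed/q)^q$.

Let $\mu$ be the empirical distribution of the $x_i$, and let
$\|\cdot\|_2$ be the $L^2$ norm under the uniform distribution on the
cube. Although $\mu$ is far from uniform, no two polynomials in $\mc P$
can detect this.

\begin{lemma}{\bf\emph{(Couplings for pairs of polynomials)}}
  \label{lem:coupling}
  With probability at least $1-1/N$ the following holds. For all
  $p_1,p_2\in\mc P$ there is a coupling of $Z\sim\mu$ and a uniform
  $Z'$ with
  \begin{align*}
    \E\big(p_i(Z)-p_i(Z')\big)^2\le N^{-1/10}\|p_i\|_2^2,\quad i=1,2.
  \end{align*}
\end{lemma}
\begin{proof}
  We may assume $\|p_i\|_2=1$. By the Cauchy--Schwarz inequality,
  $|p(x)|\le\sqrt K\|p\|_2$ on the cube for all $p\in\mc P$. Let
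  $\delta=N^{-1/10}$. The unit sphere of $\mc P$ has a
  $\delta/\sqrt K$-net with at most $(3\sqrt K/\delta)^K\le N^K$
  elements, and this is a $\delta$-net in the supremum norm. Partition
  $[-\sqrt K,\sqrt K]^2$ into at most $9N^{1/4}$ cells of side at most
  $\delta$.

  Fix a pair from the net and a cell. By Hoeffding's inequality, the
  empirical and uniform probabilities that the pair takes its value in
  the cell differ by more than $N^{-9/20}$ with probability at most
  $2\exp(-2N^{1/10})$. There are at most $9N^{1/4}N^{2K}$ such events.
  For $N\ge N_0$, none occurs with probability at least $1-1/N$.

  Now approximate $(p_1,p_2)$ by a pair from the net. The two
  distributions of its cell are within $5N^{-1/5}$ in total variation,
  so we can couple $Z$ and $Z'$ to have the same cell except with this
  probability. When the cells agree, $|p_i(Z)-p_i(Z')|\le3\delta$.
  Hence the expectation is at most
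  $9\delta^2+20KN^{-1/5}\le N^{-1/10}$.
\end{proof}

\begin{theorem}{\bf\emph{(Certified accuracy at arbitrary width)}}
  \label{thm:limit}
  With probability at least $1-2/N$, for every $L\ge1$ and every scalar
  network $f$ of depth $L$ with $\mc S(f)\le1$, there is $p\in\mc P$
  with
  \begin{align}\label{eq:poly}
    \frac1N\sum_{i=1}^N\big(f(x_i)-p(x_i)\big)^2\le Q_L,
  \end{align}
  where $Q_L=d\min\{1,C\log(2L)/k\}$. On the same event, the random
  problem satisfies, for all $r>0$,
  \begin{align}\label{eq:limit}
    \mc A_L(r)\le\frac12+N^{-1/4}+\frac{Q_L}{r^2}.
  \end{align}
\end{theorem}
\begin{proof}
  Assume the event of Lemma~\ref{lem:coupling}. The constant $p=f(0)$
  makes the left side of \eqref{eq:poly} at most $d$. By \eqref{eq:q},
  this proves \eqref{eq:poly} if $\log(2L)\ge q/2$. Assume therefore
  that $\log(2L)<q/2$, so that $q\ge2$, and let $\rho=1-\log(2L)/q$.
  Since $\sqrt q\,e^{q/2}\le2^q$, we have
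  \begin{align}\label{eq:small}
    \rho^q\le\frac1{2L},\qquad L\sqrt q\le2^{q-1}\le N^{1/20}.
  \end{align}

  For a function $F=\sum_S\hat F(S)x^S$ on the cube, where
  $x^S=\prod_{j\in S}x^{(j)}$, let $TF=\sum_S\rho^{|S|}\hat F(S)x^S$.
  This is the average of $F$ after flipping each coordinate
  independently with probability $(1-\rho)/2$ \cite{odonnell}. Let $RF$
  be the part of $TF$ of degree less than $q$, and define
  \begin{align*}
    \tn{F}^2&=\E_\mu|F-RF|^2+\|F\|_2^2-\|TF\|_2^2,\\
    \Inf(F)&=\sum_S|S|\,|\hat F(S)|^2
    =\frac14\sum_{j=1}^d\|F-F^{(j)}\|_2^2,
  \end{align*}
  where $F^{(j)}$ is $F$ with its $j$-th input flipped. We follow
  $\tn{\cdot}$ through the network.

  \emph{Input and linear layers.} The identity map has $Rx=\rho x$, so
  $\tn{x}^2=d(1-\rho)^2+d(1-\rho^2)=2d(1-\rho)$. Further, $\tn{F}^2$ is
  the sum, over the coordinates of $F$, of one positive semidefinite
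  quadratic form that vanishes on constants. Thus
  $\tn{WF+b}\le\tn{F}$ whenever $\|W\|\le1$.

  \emph{One neuron.} Let $t$ be any real function on the cube and let
  $\sigma$ be $1$-Lipschitz. Apply Lemma~\ref{lem:coupling} to the two
  polynomials $Rv-\hat v(\emptyset)$ with $v\in\{t,\sigma(t)\}$. Obtain
  $Y$ from $Z'$ by independent flips of probability $(1-\rho)/2$.
  Conditioning on $(Z,Z')$ gives, for both choices of $v$,
  \begin{align*}
    \E\big(v(Z)-v(Y)\big)^2
    ={}&\E\big(v(Z)-Tv(Z')\big)^2\\
    &+\|v\|_2^2-\|Tv\|_2^2 .
  \end{align*}
  By the triangle inequality, the square root of this quantity differs
  from $\tn{v}$ by at most
  \begin{align*}
    &\big(\E(Rv(Z)-Tv(Z'))^2\big)^{1/2}\\
    &\quad\le N^{-1/20}\|Rv-\hat v(\emptyset)\|_2+\|Rv-Tv\|_2\\
    &\quad\le\beta\sqrt{\Inf(v)},
  \end{align*}
  where $\beta=N^{-1/20}+\rho^q/\sqrt q$. Because $\sigma$ is
  $1$-Lipschitz, it increases neither $|t(Z)-t(Y)|$ nor $\Inf(t)$.
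  Therefore
  \begin{align}\label{eq:neuron}
    \tn{\sigma(t)}\le\tn{t}+2\beta\sqrt{\Inf(t)} .
  \end{align}

  \emph{One layer.} The vector $F$ of pre-activations of a layer is a
  $1$-Lipschitz function of $x$, so $\Inf(F)\le d$ regardless of the
  width. Minkowski's inequality and \eqref{eq:neuron} give
  $\tn{\sigma_l(F)}\le\tn{F}+2\beta\sqrt d$. Summing over the layers
  and using \eqref{eq:small},
  \begin{align*}
    \tn{f}\le\sqrt{2d\log(2L)/q}+3\sqrt{d/q}.
  \end{align*}
  By \eqref{eq:q}, either $p=Rf$ or $p=f(0)$ satisfies \eqref{eq:poly}.

  \emph{Labels.} By Sauer's lemma, the sets $\{p>0\}$ with $p\in\mc P$
  induce at most $(N+1)^K$ labelings of the sample. Each agrees with
  more than a fraction $1/2+N^{-1/4}$ of the $s_i$ with probability at
  most $\exp(-2\sqrt N)$. With probability at least $1-1/N$, none does.
  Finally, $s_if(x_i)\ge r$ implies that $s_ip(x_i)>0$ or
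  $|f(x_i)-p(x_i)|\ge r$. Markov's inequality and \eqref{eq:poly} give
  \eqref{eq:limit}.
\end{proof}

The proof uses a different coupling for each neuron. A single coupling
would constrain every Lipschitz function, including those that classify
the sample robustly. The seminorm $\tn{\cdot}$ is nearly consistent
with all these couplings, and the discrepancy accumulates with the
depth but not with the width.

\section{The optimal tradeoff between accuracy, sensitivity, and depth}
\label{sec:tradeoff}
We now show that the limitation of Theorem~\ref{thm:limit} can be met.
Let $X$ be the disjoint union of finite sets $A$ and $B$, and let
$\kappa(x,y)=\exp(-|x-y|^2/2)$. For a standard Gaussian vector $\omega$
and an independent uniform angle $\vartheta$, the random function
$\chi(x)=\cos(\langle\omega,x\rangle+\vartheta)$ satisfies
\begin{align*}
  \E\chi(x)=0,\quad \E\chi(x)\chi(y)=\kappa/2,\quad D_\chi=1-\kappa .
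\end{align*}
Applying Lemma~\ref{lem:ops}(iii) with
$u=\langle\omega,x\rangle+\vartheta/\sqrt j$ and
$\sigma(v)=\cos(\sqrt jv)/\sqrt j$, we obtain
\begin{align}\label{eq:gauss}
  (1-\kappa^j)/j\in\mc D_1\qquad\text{for all }j\ge1 .
\end{align}

\begin{definition}{\bf\emph{(Separation by a kernel)}}
  The kernel $\kappa^J$ separates $A$ from $B$ with error $\varepsilon$
  if there are unit vectors $\varphi_x$ in a Hilbert space with
  $\langle\varphi_x,\varphi_y\rangle=\kappa(x,y)^J$, and an orthogonal
  projection $P$, such that $|\varphi_x-P\varphi_x|\le\varepsilon$ on
  $A$ and $|P\varphi_y|\le\varepsilon$ on $B$. \oprocend
\end{definition}

\begin{lemma}{\bf\emph{(Distant sets are separated)}}\label{lem:sep}
  Let $|X|\le N\le\infty$.
  \begin{itemize}
  \item[(i)] If $N<\infty$ and vectors $v_x$ satisfy
    $|\langle v_x,v_y\rangle|\le\eta$ on $A\times B$, with $\eta>0$,
    then there is an orthogonal projection $P$ onto a subspace of their
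    span such that $|v_x-Pv_x|^2\le\sqrt N\eta$ on $A$ and
    $|Pv_y|^2\le\sqrt N\eta$ on $B$.
  \item[(ii)] If $A$ and $B$ are at distance at least $\Delta$, then
    $\kappa^J$ separates them with error $\exp(n/4-J\Delta^2/8)$, where
    $n=\min\{d,\log N\}$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (i) Let $\Sigma=\sum_{x\in A}v_xv_x^{\mathsf T}$, and let $P$ project
  onto its eigenvectors with eigenvalue above $\theta=\sqrt N\eta$. For
  $x\in A$ and $w=v_x-Pv_x$,
  \begin{align*}
    |w|^4=\langle w,v_x\rangle^2\le\langle w,\Sigma w\rangle
    \le\theta|w|^2 .
  \end{align*}
  For $y\in B$,
  $\theta|Pv_y|^2\le\langle v_y,\Sigma v_y\rangle\le N\eta^2=\theta^2$.

  (ii) In $L^2(\real^d)$ take
  $\varphi_x(z)=(2J/\pi)^{d/4}e^{-J|z-x|^2}$. If $N<\infty$, part (i)
  gives squared error $\sqrt Ne^{-J\Delta^2/2}$. Alternatively, let $P$
  multiply by the indicator of the open $\Delta/2$-neighborhood of $A$.
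  Since $\varphi_x^2$ is the Gaussian density with mean $x$ and
  covariance $I/(4J)$, the squared error is at most
  $\mathbf P[|\omega|^2\ge J\Delta^2]\le2^{d/2}e^{-J\Delta^2/4}$. The
  better of the two bounds proves the claim.
\end{proof}

\begin{lemma}{\bf\emph{(Classification with three layers)}}
  \label{lem:base}
  If $\kappa^J$ separates $A$ from $B$ with error $1/4$, then $\one_A$
  has cost $4\sqrt J$ at depth $3$.
\end{lemma}
\begin{proof}
  Let $g$ be a standard Gaussian vector in the span of the
  $P\varphi_x$, and let $u(x)=\langle g,P\varphi_x\rangle$. Then
  $D_u\preceq D_\varphi=2(1-\kappa^J)$, so $u$ has cost $\sqrt{2J}$ at
  depth $1$ by \eqref{eq:gauss}. Hence
  $|P\varphi_x|=\sqrt{\pi/2}\,\E|u(x)|$ has cost $\sqrt{\pi J}$ at
  depth $2$. This function is at least $3/4$ on $A$ and at most $1/4$
  on $B$. Clipping it to $[1/4,3/4]$ gives $1/4+\one_A/2$.
\end{proof}

Lemma~\ref{lem:base} certifies a radius of order $1/\sqrt J$. The next
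theorem removes the factor $\sqrt J$ by using a depth exponential in
$J$. For positive integers $J,J'$ and $\varepsilon>0$, we assume:
\begin{itemize}
\item[A1:] $\kappa^J$ separates $A$ from $B$ with error $\varepsilon$.
\item[A2:] $\kappa^{J'}$ separates every subset of $X$ from its
  complement with error $1/4$, and $\varepsilon J'\le2^{-256J}$.
\end{itemize}

\begin{theorem}{\bf\emph{(Gain in margin from depth)}}\label{thm:gain}
  There is an absolute constant $C_0$ such that, under A1 and A2, a
  network of depth at most $C_0^J$ and sensitivity at most one equals
  $1/12$ on $A$ and $-1/12$ on $B$. For $J=1$, depth $3$ suffices.
\end{theorem}
\begin{proof}
  The case $J=1$ follows from Lemma~\ref{lem:base}. Let $J\ge2$ and
  $m=256J$. Replacing a random function $t$ by $|t|$ reduces squared
  distances by
  \begin{align}\label{eq:fold}
    (D_t-D_{|t|})(x,y)=4\,\E\max\{0,-t(x)t(y)\}.
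  \end{align}
  We construct five such folds that together turn $1-\kappa$ into the
  kernel of a linearly separable configuration. We then carry them out
  in small steps.

  \emph{Step 1: a nonnegative product.} By Carath\'eodory's theorem,
  some distribution on $\{-1,1\}^m$ with at most
  $\sum_{i\le J}\binom mi\le(256e)^J<e^{8J}$ atoms has the same moments
  as the uniform distribution up to degree $J$. Multiplying all atoms
  coordinatewise by one sign vector preserves this property. For a
  uniform sign vector, each atom $z$ has coordinate average
  $\bar z>1/4$ with probability at most $e^{-m/32}=e^{-8J}$. We may
  thus assume that $\bar z\le1/4$ for all atoms.

  Let $\nu$ be the density of this distribution with respect to the
  uniform one, and let $\psi(z)=(1/2-2\bar z)\nu(z)\ge0$. For $|S|<J$,
  the coefficient $\hat\psi(S)$ equals that of $1/2-2\bar z$. For all
  $S$, $|\hat\psi(S)|\le\hat\psi(\emptyset)=1/2$.

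  Take independent copies $\chi_1,\dots,\chi_m$ of $\chi$, let
  $\chi_S=\prod_{i\in S}\chi_i$, and define
  \begin{align*}
    a=\prod_{i=1}^m(1+\chi_i)=\sum_S\chi_S,\qquad
    b=\sum_S\hat\psi(S)\chi_S .
  \end{align*}
  Both take values in $[0,2^m]$. Indeed, $b$ is the multilinear
  extension of $\psi$ at a point of $[-1,1]^m$, and hence an average of
  values of $\psi$. By independence,
  \begin{align}\label{eq:ab}
    \E\,a(x)b(y)=\sum_S\hat\psi(S)(\kappa/2)^{|S|}
    =\tfrac12-\kappa+\tau,
  \end{align}
  where $\tau=\sum_{|S|\ge J}\hat\psi(S)(\kappa/2)^{|S|}$.

  \emph{Step 2: the remainder.} By A1, for $x\in A$ and $y\in B$,
  $\kappa^J$ is the inner product of the vectors
  \begin{align*}
    \Big(\sqrt\varepsilon P\varphi_x,
    \frac{(I-P)\varphi_x}{\sqrt\varepsilon}\Big),\quad
    \Big(\frac{P\varphi_y}{\sqrt\varepsilon},
    \sqrt\varepsilon(I-P)\varphi_y\Big),
  \end{align*}
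  whose squared norms are at most $2\varepsilon$. Every power of
  $\kappa$ is an inner product of unit vectors, and
  $\sum_S|\hat\psi(S)|2^{-|S|}\le(3/2)^m/2$. Taking tensor products and
  direct sums, $\tau$ is, on $A\times B$, an inner product of vectors
  of squared norm at most $\eta/2$, where $\eta=2\varepsilon(3/2)^m$.
  By A2, $\eta\le\eta J'\le1/4$.

  Grothendieck's inequality, with Krivine's bound on its constant
  \cite{krivine}, states that for vectors of norm at most one the
  matrix $\langle u_x,v_y\rangle/2$ is a convex combination of matrices
  $U(x)V(y)$ with $U(x),V(y)\in\{-1,1\}$. Hence
  $\tau=\eta\,\E\,U(x)V(y)$ on $A\times B$ for random signs $U,V$.
  After a common random change of sign, they have mean zero. Let $a'$
  and $b'$ be the indicators of $\{x\in A:U(x)=1\}$ and
  $\{y\in B:V(y)=-1\}$. Then, on $A\times B$,
  \begin{align}\label{eq:rem}
    4\eta\,\E\,a'(x)b'(y)=\eta-\tau .
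  \end{align}

  \emph{Step 3: the folded configuration.} Define
  \begin{gather*}
    t_1=\chi\one_A,\quad t_2=\chi\one_B,\quad
    t_3=\tfrac12(a\one_A-b\one_B),\\
    t_4=\sqrt\eta\,(a'-b'),\quad
    t_5=\tfrac12\sqrt{1/4-\eta}\,(\one_A-\one_B),\\
    D'=1-\kappa-\sum_{i=1}^5\big(D_{t_i}-D_{|t_i|}\big).
  \end{gather*}
  By \eqref{eq:fold}, only $t_1$ and $t_2$ contribute within a class,
  where $D'=D_{|\chi|}$. Across the classes only $t_3,t_4,t_5$
  contribute. By \eqref{eq:ab} and \eqref{eq:rem} their total is
  $3/4-\kappa$, so that $D'=1/4$ there.

  The function $w=|\chi|-2/\pi$ has $\E w(x)^2=1/2-4/\pi^2$ for every
  $x$. Therefore
  \begin{align}\label{eq:target}
    D'=D_{w\one_A}+D_{w\one_B}
    +\Big(\frac8{\pi^2}-\frac34\Big)D_{\one_A}
    \succeq\frac{D_{\one_A}}{18}.
  \end{align}

  \emph{Step 4: cost of the folds.} By Lemma~\ref{lem:base}, $\one_A$
  and $\one_B$ have cost $4\sqrt J$ at depth $3$, and every indicator
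  has cost $4\sqrt{J'}$. Thus $t_5$ has cost $2\sqrt J$, and $t_4$ has
  cost $8\sqrt{\eta J'}\le4$. Next,
  $D_{\chi_S}=2^{1-|S|}(1-\kappa^{|S|})$, so $\chi_S$ has cost $1$ at
  depth $1$ by \eqref{eq:gauss}. Hence $a$ and $b$ have cost $2^m$.
  If $|u|\le M$, then $u\one_A=\sigma(u+3M\one_B)$ for the
  $1$-Lipschitz function
  \begin{align}\label{eq:gate}
    \sigma(v)=\min\{v,\max\{2M-v,0\}\},
  \end{align}
  and similarly for $u\one_B$. So every $t_i$ has cost
  $2^m(1+12\sqrt J)$ at depth $4$. By convexity,
  $G=\sum_iD_{t_i}\in\ell\,\mc D_4$ for an integer $\ell\le C^J$.

  \emph{Step 5: folding gradually.} For $j=0,\dots,\ell$, let
  \begin{align*}
    D^{(j)}=\frac12\Big(1-\frac j\ell\Big)(1-\kappa)
    +\frac j{2\ell}D'+\frac G{2\ell}.
  \end{align*}
  Then $D^{(0)}\in\mc D_4$ by convexity. Let
  $u=\sqrt{5/(2\ell)}\,t_i$ with $i$ uniform in $\{1,\dots,5\}$, so that
  $D_u=G/(2\ell)$. Since $1-\kappa$ and $D'$ are distance kernels,
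  $D_u\preceq D^{(j)}$ for every $j$. Moreover,
  $D^{(j)}-D_u+D_{|u|}=D^{(j+1)}$. By Lemma~\ref{lem:ops}(iii),
  $D^{(\ell)}\in\mc D_{\ell+4}$. By \eqref{eq:target},
  $D^{(\ell)}\succeq D_{\one_A}/36$. Lemma~\ref{lem:ops}(i) now provides
  a network that computes $\one_A/6-1/12$.
\end{proof}

We can now state the main result.

\begin{theorem}{\bf\emph{(Accuracy vs.\ sensitivity vs.\ depth)}}
  \label{thm:main}
  Let $d\ge1$ and $2\le N\le\infty$, and let $n$ and $\Lambda$ be as in
  \eqref{eq:law}.
  \begin{itemize}
  \item[(i)] Every problem in $\real^d$ of size at most $N$ satisfies,
    for all $L\ge3$ and $r>0$,
    \begin{align*}
      \mc A_L(cr/\Lambda)\ge\mc A_*(r).
    \end{align*}
  \item[(ii)] If $n\ge C$, some problem in $\real^d$ of size at most
    $N$ satisfies $\mc A_*(1)=1$ and, for all $L\ge3$ and $r>0$,
    \begin{align*}
      \mc A_L(r)\le\frac12+e^{-cn}+\frac{C}{(\Lambda r)^2}.
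    \end{align*}
  \end{itemize}
\end{theorem}
\begin{proof}
  (i) Given a classifier, let $A$ and $B$ be the sets of possible
  observations whose open $r$-ball is labeled $1$ and $-1$,
  respectively. They are at distance at least $2r$. Discarding an
  arbitrarily small probability, we may assume that they are bounded.
  It suffices to find a network of depth $L$ with $\mc S(f)\le1$ and
  \begin{align}\label{eq:sets}
    f\ge cr/\Lambda\text{ on }A,\qquad f\le-cr/\Lambda\text{ on }B .
  \end{align}
  If one set is empty, a constant will do. Otherwise let
  $J=\max\{1,\lfloor\log L/\log C_0\rfloor\}$ and
  $\Delta^2=C_1\max\{1,n/J\}$, where $C_1$ is a large absolute constant.
  Then $\Delta\le C\Lambda$. Rescale the space so that $2r$ becomes
  $\Delta$, and choose maximal $1/24$-separated subsets $A_0\subset A$
  and $B_0\subset B$. These are finite.

  Apply Lemma~\ref{lem:sep}(ii) to $X=A_0\cup B_0$. It gives A1 with
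  $\varepsilon=\exp(n/4-C_1\max\{J,n\}/8)$. Since all points of $X$ are
  $1/24$-separated, it also gives the first part of A2 with
  $J'=\lceil2304(n/2+3)\rceil$. For $C_1$ large,
  $\varepsilon J'\le2^{-256J}$. Theorem~\ref{thm:gain} yields a network
  of depth at most $L$ with margin $1/12$ on $X$. Being $1$-Lipschitz,
  it has margin $1/24$ on $A\cup B$. Scaling input and output back
  preserves the sensitivity and gives the margin $r/(12\Delta)$, which
  proves \eqref{eq:sets}.

  (ii) In any random problem, Hoeffding's inequality shows that, with
  probability at least $1-1/N$, for all $i\ne j$,
  \begin{align}\label{eq:coherence}
    \frac{|\langle x_i,x_j\rangle|}{d}\le\sqrt{\frac{6\log N}{d}}
    \le e^{-h/4}<0.41 .
  \end{align}
  The points are then at distance at least $\sqrt d$ from each other,
  so the nearest neighbor rule gives $\mc A_*(\sqrt d/2)=1$.

  Take a realization in dimension $d'=\lfloor n\rfloor$ with
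  $N'=\lfloor e^{d'/36}\rfloor$ points that satisfies
  \eqref{eq:coherence} and \eqref{eq:limit}. Its parameter $k$ is at
  least $cn$, so $Q_L\le Cd'/\Lambda^2$. Multiply the points by
  $2/\sqrt{d'}$ and place them in a coordinate subspace of $\real^d$.
  The restriction of a network to this subspace is a network of no
  larger sensitivity, and \eqref{eq:limit} gives the claim.
\end{proof}

Part (i) applies to the whole curve of accuracy against radius, and
requires no regularity of the distributions. Part (ii) shows that, when
the radius exceeds the one in (i) by a large constant factor, the
certified accuracy can fall from one to nearly one half.

\section{An illustrative example}\label{sec:example}
Theorem~\ref{thm:main} concerns the worst problem of a given size and
dimension. For randomly labeled data, as in the law of robustness
\cite{bln,bs}, the two bounds also match when $d$ is much larger than
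$\log N$.

\begin{theorem}{\bf\emph{(Certifiable radius of random data)}}
  \label{thm:random}
  Let $N_0\le N\le e^{d/36}$ and
  \begin{align*}
    r_L=\sqrt d\,\min\bigg\{1,
    \sqrt{\frac{\log L\,\log(d/\log N)}{\log N}}\bigg\}.
  \end{align*}
  With probability at least $1-3/N$, the random problem satisfies
  $\mc A_*(\sqrt d/2)=1$ and, for all $L\ge3$ and $r>0$,
  \begin{align*}
    \mc A_L(cr_L)=1,\qquad
    \mc A_L(r)\le\frac12+N^{-1/4}+C\frac{r_L^2}{r^2}.
  \end{align*}
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:limit} and \eqref{eq:coherence}, it remains to
  show that $\mc A_L(cr_L)=1$. Take $J$ as in the proof of
  Theorem~\ref{thm:main}. Let $\lambda=\max\{8k,3000J\}$ and
  $\alpha=\sqrt{Jd/\lambda}$, so that $\alpha\ge cr_L$. For sample
  points $x,y$,
  \begin{align*}
    \kappa(x/\alpha,y/\alpha)^J
    =\sum_{i\ge0}\pi_i\Big(\frac{\langle x,y\rangle}d\Big)^i,\quad
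    \pi_i=\frac{e^{-\lambda}\lambda^i}{i!}.
  \end{align*}
  We may thus take
  $\varphi_x=\bigoplus_i\sqrt{\pi_i}\,(x/\sqrt d)^{\otimes i}$.

  By the Chernoff bound, the components with $i<\lambda/2$ have total
  squared norm at most $e^{-\lambda/8}$. By \eqref{eq:coherence}, the
  remaining parts of distinct points have inner products at most
  $e^{-h\lambda/8}$ in absolute value. Apply Lemma~\ref{lem:sep}(i) to
  these parts. Since $\sqrt N=e^{hk/2}\le e^{h\lambda/16}$ and $h\ge2$,
  every subset of the rescaled sample is separated from its complement
  with squared error
  \begin{align*}
    \varepsilon^2\le e^{-\lambda/8}+\sqrt Ne^{-h\lambda/8}
    \le2e^{-\lambda/8}.
  \end{align*}
  As $\lambda\ge3000J$, A1 and A2 hold with $J'=J$.
  Theorem~\ref{thm:gain} gives the margin $\alpha/12$ in the original
  scale.
\end{proof}

For instance, let $N=\lfloor e^{d/36}\rfloor$. The data allows a radius
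of order $\sqrt d$. The certifiable radius is of order $1$ at constant
depth and $\sqrt{\log d}$ at polynomial depth, and it reaches order
$\sqrt d$ only at depth $e^{\Omega(d)}$.

\begin{remark}{\bf\emph{(The loss comes from the certificate)}}
  Following \cite{bln}, consider the network of depth one
  \begin{align*}
    f(x)=\sum_is_i\max\big\{0,\langle x_i,x\rangle/\sqrt d
    -0.9\sqrt d\big\}.
  \end{align*}
  By \eqref{eq:coherence}, at most one term is nonzero when
  $|x|\le1.05\sqrt d$. So $f$ is $1$-Lipschitz on this ball, and it
  classifies the sample robustly at radius $0.05\sqrt d$. A shallow
  robust network therefore exists, although for $k\gg\log L$ no network
  of depth $L$ certifies a comparable radius. \oprocend
\end{remark}

\begin{remark}{\bf\emph{(Smooth densities)}}
  Every translate of a network is a network with the same depth and
  sensitivity. Hence \eqref{eq:limit} remains true if independent noise
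  is added to the observation. In particular, it holds for the
  resulting mixtures of Gaussians. \oprocend
\end{remark}

\section{Dependency of the tradeoff on the architecture and on the
  number of classes}\label{sec:dependency}
We first allow arbitrary skip connections and a stronger certificate.
Let neuron $i$ have output $z_i=\sigma^{(i)}(t_i)$, where
$\sigma^{(i)}$ is $1$-Lipschitz and $t_i$ is an affine function of $x$
and of the outputs of all earlier layers. Let $f$ be affine in $(x,z)$.
The certificate of \cite{fazlyab} with diagonal multipliers asks for
$\gamma_i\ge0$ such that
\begin{align}\label{eq:sdp}
  |\delta x|^2-|\delta f|^2
  -\sum_i\gamma_i\big(\delta t_i^2-\delta z_i^2\big)\ge0
\end{align}
for all vectors $(\delta x,\delta z)$, where $\delta t_i$ and
$\delta f$ are the associated linear forms. Activations with slopes in
another bounded interval reduce to this case by removing a linear part
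and rescaling. The layers of \cite{araujo,wang} are certified in this
way. For networks without skip connections, the next lemma is close to
the parametrization in \cite{wang}.

\begin{lemma}{\bf\emph{(Semidefinite certificates)}}
  On every finite set, a network with $L$ layers that satisfies
  \eqref{eq:sdp} agrees with a network \eqref{eq:net} of depth $L$ and
  sensitivity at most one. Consequently, the upper bounds on accuracy
  in Theorems~\ref{thm:limit}, \ref{thm:main} and \ref{thm:random} apply
  to it.
\end{lemma}
\begin{proof}
  Let $V_0=|x-y|^2$, and let
  $V_l=V_{l-1}-\sum_i\gamma_i(D_{t_i}-D_{z_i})$, where the sum runs over
  layer $l$. In \eqref{eq:sdp}, leave $\delta x$ and the layers before
  $l$ free, set $\delta z_i=0$ in layer $l$, and set
  $\delta z_i=\delta t_i$ in later layers. This shows that
  $V_{l-1}-\sum_i\gamma_iD_{t_i}$ is a positive semidefinite form in the
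  increments of $x$ and of the earlier outputs, and hence a distance
  kernel. By Lemma~\ref{lem:ops}(iii) and induction, $V_l\in\mc D_l$.
  Finally, \eqref{eq:sdp} gives $D_f\preceq V_L$, and
  Lemma~\ref{lem:ops}(i) applies.
\end{proof}

In the other direction, our construction uses cosines in its first
layer. They can be removed at a small cost in depth. That ReLU layers
approximate the absolute value under spectral constraints is known
\cite{goujon}; the proof below includes the exact form that we need.

\begin{corollary}{\bf\emph{(ReLU and MaxMin networks)}}
  Suppose that the observations lie in a set of diameter at most
  $\Gamma r$, with $\Gamma\ge2$, and that $L\ge C\log^2(d\Gamma)$. Then
  Theorem~\ref{thm:main}(i) holds, with a smaller absolute constant $c$,
  when all activations are ReLU, and also when all are MaxMin.
\end{corollary}
\begin{proof}
  We first use only the identity and the absolute value.
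  Lemma~\ref{lem:ops} holds for these activations, since they are
  positively homogeneous. The clipping function and \eqref{eq:gate} are
  each an affine function plus two shifted absolute values with bounded
  coefficients, so they multiply costs by a constant.

  To replace \eqref{eq:gauss}, fix $\omega$ and $\vartheta$. On $X$,
  $v=\sqrt j\langle\omega,x\rangle+\vartheta$ lies in an interval of
  length $M=\sqrt j|\omega|\operatorname{diam}X$. Folding at the
  multiple of $\pi$ nearest to the midpoint preserves $\cos v$ and
  leaves length at most $(M+\pi)/2$. After $l$ folds we have an interval
  $\mc I$ of length at most $\pi+2^{-l}M$. On $\mc I$, $\cos v$ is an
  affine function with slope in $[-1,1]$ minus
  $\frac12\int_{\mc I}|v-u|\cos u\,du$. Thus $\cos v$ is computed from
  $(3+2^{-l}M)v$ at depth $l+1$ and sensitivity one. If
  $2^l\ge\sqrt{jd}\operatorname{diam}X$, rotation invariance shows that
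  the kernel of $(3+2^{-l}M)v$ is $|x-y|^2$ times a constant at most
  $Cj$. So \eqref{eq:gauss} holds at depth $l+1$, up to an absolute
  factor.

  In the proof of Theorem~\ref{thm:main}(i) we may cap $J$ at
  $\lceil n\rceil$. Then $j\le Cd$ and
  $\operatorname{diam}X\le C\Gamma\sqrt d$, so $l\le C\log(d\Gamma)$
  suffices. Taking $A_0$ and $B_0$ finer by a constant factor, that
  proof gives \eqref{eq:sets} at depth $L'=\lfloor\sqrt{L/2}\rfloor$,
  because $\log L'\ge c\log L$.

  It remains to simulate the absolute value. Embed $t$ in a plane, so
  that its positive and negative values form two opposite rays. Take the
  line obtained by turning one ray toward the other by the angle
  $\pi/(2L')$. A ReLU on the normal coordinate projects the first ray
  onto this line and fixes the second. After doing this $L'$ times to
  each ray, the rays coincide and we obtain $\cos^{L'}(\pi/(2L'))\,|t|$.
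  On a bounded set, the identity is a ReLU with a large bias. Hence a
  ReLU network of depth $2L'^2\le L$ computes the previous network
  multiplied by $\cos^{L'^2}(\pi/(2L'))\ge c$. Finally, MaxMin applied
  to $(t,0)$ computes a ReLU.
\end{proof}

\begin{corollary}{\bf\emph{($M$-ary classification)}}
  Let $A_1,\dots,A_M\subset\real^d$ be bounded sets at pairwise distance
  at least $2r$, with at most $N\le\infty$ points in total, and let
  $L\ge3$. Some network $f:\real^d\to\real^M$ of depth $L+1$ with
  $\mc S(f)\le1$ maps $A_j$ to $(cr/\Lambda)e_j$ for every $j$, where
  $e_j$ is the $j$-th basis vector. It certifies the radius
  $cr/(\sqrt2\Lambda)$, independently of $M$.
\end{corollary}
\begin{proof}
  For each $\xi\in\{-1,1\}^M$, \eqref{eq:sets} and one clipping layer
  give a network $f_\xi$ equal to $\xi_jcr/\Lambda$ on $A_j$. As in
  Lemma~\ref{lem:ops}(ii), $(2^{-M/2}f_\xi)_\xi$ has sensitivity at most
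  one. It maps the $A_j$ to orthogonal vectors of length $cr/\Lambda$,
  and we take coordinates along these vectors. The difference of two
  coordinates is $\sqrt2$-Lipschitz, which gives the radius.
\end{proof}

\section{Conclusion and future work}
We have determined the price of certifying robustness through spectral
norms at depth $L$. In the worst case, the radius shrinks by the factor
\eqref{eq:law}, and neither width nor the choice of scalar activations
can reduce this loss by more than a constant. Our constants are large,
and our construction makes no attempt to keep the width small. The
limitation concerns global Lipschitz certificates, and does not address
verification of individual inputs or randomized smoothing. It remains
to find the sharp constant in the exponent of
$N^{\Theta(1/\Lambda^2)}$, the least width at which the tradeoff is
attained, and whether training can find networks that attain it.

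\end{document}
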